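# Exact limits to the extrapolation of species variety, under and beyond Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under a Gibbs-type prior with index $\alpha\in(0,1)$, a large initial sample of size $n$ determines the number of species in $n+m$ observations with vanishing relative error, however large $m$ is. We determine how much of this precision is due to the data. We consider prediction intervals that are asymptotically valid either for all populations, or for all populations with approximately completely monotone abundances, provided that the expected number of observed species diverges. For samples from a Gibbs-type prior, and for $m$ of order $n\log n$ and $n\log^2n$ respectively, we find the exact limits of both endpoints of the best such interval, relative to the Bayesian estimate. The limits are explicit in terms of Bessel functions, and linear programs that do not involve $\alpha$ attain them. We also find the minimax multiplicative error over populations with at least $k$ expected observed species, where $k\to\infty$ and $k\le n/2$. In the completely monotone class it is $\coth\{(1+o(1))\pi^{-1}\log k\,\arctan\sqrt{n/m}\}$ for all $m\ge2n$. With no assumption on the abundances it is $(1+o(1))\sqrt{m/(n\log k)}$ whenever this quantity diverges.

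**MSC subject classifications:** Primary 62G15, 62C20; secondary 60G57, 62F15.

**Keywords and phrases:** Bernstein functions, Bessel functions, Gibbs-type priors, minimax prediction, Poisson-Gamma class, species sampling asymptotics.

## 1. Introduction

Suppose that a sample of $n$ individuals shows $K_n$ distinct species. One wishes to predict the number $K_{n,m}$ of new species in $m$ further observations or, equivalently, the total $K_{n+m}=K_n+K_{n,m}$. The problem goes back to Good and Toulmin [16] and Efron and Thisted [9]. In genomics and linguistics, $m$ is often much larger than $n$.

The Bayesian nonparametric approach of Lijoi et al. [21] gives the species proportions a Gibbs-type prior (Gnedin and Pitman [15]). Favaro et al. [12] found the large $m$ posterior limit of $K_{n,m}/m^\alpha$ under the two parameter Poisson-Dirichlet prior; see also Contardi et al. [6]. Favaro and James [11] extended this limit to the Poisson-Gamma (PG) class of James [19], which consists of the mixtures of normalized generalized Gamma priors with a given index $\alpha$. They reported that two different priors in the class give narrow and almost identical credible intervals, even for $m=100n$.

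Such agreement is to be expected. Under every Gibbs-type prior with index $\alpha\in(0,1)$, the ratio $K_n/n^\alpha$ has a positive almost sure limit (Pitman [24]). Hence, almost surely as $n\to\infty$,
$$
\sup_{m\ge0}\left|\frac{K_{n+m}}{\hat K_{n+m}}-1\right|\to0,\qquad\text{where}\quad \hat K_{n+m}=K_n\Big(1+\frac mn\Big)^{\alpha}. \tag{1}
$$
All these priors share the same extrapolation, so comparing them does not test it. This leads to the question that we study. When the data do come from a Gibbs-type prior, which values of $K_{n+m}/\hat K_{n+m}$ can be excluded without assuming that prior?

Existing frequentist results give orders of magnitude. Orlitsky et al. [23] showed that, for arbitrary populations, the range of prediction is of order $n\log n$. For fixed $t=m/n>1$, Polyanskiy and Wu [25] obtained the normalized minimax error $n^{-1/(1+t)}$ up to logarithmic factors, which Eriksson [10] has reduced. Charikar et al. [5] proved a lower bound of order $\sqrt{m/n}$ on the multiplicative error in the related distinct elements problem. Favaro and Naulet [13] and Eriksson [10] reach much larger $m$, but they assume a power law. Complete monotonicity was used for estimating species richness by Balabdaoui and Kulagina [1], and the rational extrapolations of Daley and Smith [7] are related to it.

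We answer the question exactly, in the limit of large samples, for two classes of populations. The first class is unrestricted. The second keeps only one qualitative feature of the PG class, the complete monotonicity of the Lévy density. Theorem 1 gives the limiting endpoints of the best prediction interval for each class, at the scale of $m$ on which the data cease to determine $K_{n+m}$. Corollary 1 gives the best lower confidence bound for the total number of species. Theorem 2 drops the assumption that the data come from a Gibbs-type prior. It gives the minimax multiplicative error with its exact constant, for all $m\ge2n$ in the second class and beyond the range of consistent prediction in the first.

Several of our tools have earlier sources. Bounding species variety by moment problems and linear programs is due to Harris [18] and Efron and Thisted [9]; see Mao and Lindsay [22] for lower confidence limits. Analytic continuation is used in [25] and [10]. Normalized completely random measures serve as least favourable priors in [13]. Quadrature at Bessel zeros and its extremal properties are studied by Grozev and Rahman [17] and Carneiro and Littmann [4]. Our Lemma 2 is akin to the local Borg-Marchenko theorem of Simon [27], and its proof follows the idea of Bennewitz [3].

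Section 2 states the results, and Section 3 evaluates them for $\alpha=1/2$. The Appendix contains the proofs.

## 2. Optimal prediction intervals and minimax errors

A population is a probability vector $Q=(q_j)_{j\ge1}$, and $\mathbb P_Q$ refers to independent sampling from $Q$. Let $M_n(l)$ be the number of species seen exactly $l$ times in the initial sample. Labels carry no information, so a *statistic* is a function of the partition induced by the initial sample.

For a measure $\rho$ on $(0,\infty)$ with $\int\min(1,x)\rho(\mathrm dx)<\infty$, put
$$
\psi(u)=\int(1-\mathrm e^{-ux})\rho(\mathrm dx),\qquad G(x)=\rho(x,\infty).
$$
Let $\mathscr B_1$ be the set of all such Laplace exponents $\psi$. Let $\mathscr B_2$ be the subset for which $\rho$ has a completely monotone density, that is, a mixture of exponentials.

Let $(\Delta_j)$ be a Poisson process with intensity $\rho$, and let $T=\sum_j\Delta_j$. On $\{T>0\}$, the vector $(\Delta_j/T)$ defines a normalized completely random measure. The Gibbs-type prior with parameter $(\alpha,h)$ is obtained by taking $\psi(u)=u^\alpha$ and reweighting the law of $(\Delta_j)$ by a probability density $h(T)$.

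Write $N_Q(x)=\#\{j:q_j>x\}$ and $r(s)=\sqrt s\log s$. For $i\in\{1,2\}$ and $k\ge1$, let $\mathscr Q_i(n,k)$ be the set of populations such that $\mathbb E_Q[K_n]\ge k$ and, for some $\psi\in\mathscr B_i$,
$$
|N_Q(x)-G(x)|\le r(k+G(x))\qquad\text{for all }x>0. \tag{2}
$$
For $i=1$, condition (2) is no restriction, since one may take $G=N_Q$. For $i=2$, it says that $N_Q$ is completely monotone up to fluctuations of roughly Poisson size. For large $k$ it holds for every Zipf law and for the power-law classes of [13]. As $k\to\infty$, it holds with probability tending to one under each Gibbs-type prior $(\alpha,h)$, and uniformly over the PG class; see (E1) in the Appendix.

We now define the intervals. Let $p_l(x)=\mathrm e^{-x}x^l/l!$ and $\varepsilon=K_n^{-1/2}\log^2K_n$. Let $\mathscr F_i$ be the set of $\psi\in\mathscr B_i$ such that
$$
|\psi(n)-K_n|\le\varepsilon K_n,\qquad \Big|\int p_l(nx)\rho(\mathrm dx)-M_n(l)\Big|\le\varepsilon K_n\quad(1\le l\le\log^2K_n).
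$$
Suppressing the index $i$, set
$$
\underline K_{n+m}=\mathrm e^{-\varepsilon}\inf_{\psi\in\mathscr F_i}\psi(n+m),\qquad \overline K_{n+m}=\mathrm e^{\varepsilon}\sup_{\psi\in\mathscr F_i}\psi(n+m). \tag{3}
$$
Both are linear programs in $\rho$. If $\mathscr F_i$ is empty, we use the interval $[K_n,K_n+m]$.

**Proposition 1.** *Let $k=k_n\to\infty$. Uniformly over $Q\in\mathscr Q_i(n,k)$ and $\psi\in\mathscr B_i$ satisfying (2), with probability tending to one,*
$$
K_n\ge k/2,\qquad\psi\in\mathscr F_i,\qquad|\log(K_N/\psi(N))|\le\varepsilon\quad\text{for all }N\ge n.
$$
*In particular, the intervals (3) contain $K_{n+m}$ for all $m$ simultaneously.*

To describe the limits of (3), let $J_\beta$ and $I_\beta$ be the Bessel and modified Bessel functions, and let $\mathcal Z_\beta$ be the set of positive zeros of $J_\beta$. For $\alpha\in(0,1)$ define
$$
R^-(\zeta)=\frac{I_\alpha(\zeta)}{I_{-\alpha}(\zeta)},\qquad R^+(\zeta)=\frac{I_{\alpha-1}(\zeta)}{I_{1-\alpha}(\zeta)},
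$$
and the measures
$$
\nu^-=\frac{4\sin\pi\alpha}{\pi}\sum_{y\in\mathcal Z_{-\alpha}}\frac{y^{-2\alpha}}{J'_{-\alpha}(y)^2}\,\delta_{y^2},
$$
$$
\nu^+=\frac{4^{1-\alpha}\Gamma(2-\alpha)}{\Gamma(\alpha)}\,\delta_0+\frac{4\sin\pi\alpha}{\pi}\sum_{y\in\mathcal Z_{1-\alpha}}\frac{y^{-2\alpha}}{J'_{1-\alpha}(y)^2}\,\delta_{y^2}.
$$
For $\tau>0$ put
$$
\Theta_1^\pm(\tau)=\frac{\Gamma(1+\alpha)}{\tau^\alpha}\int\frac{1-\mathrm e^{-\tau x}}{x}\,\nu^\pm(\mathrm dx),\qquad\Theta_2^\pm(\tau)=R^\pm(\tau^{-1/2}),
$$
where the integrand equals $\tau$ at $x=0$. Finally, let $\ell_1(k)=\log k$ and $\ell_2(k)=(\pi^{-1}\log k)^2$.

**Theorem 1.** *Let the sample come from a fixed Gibbs-type prior with parameter $(\alpha,h)$, where $\alpha\in(0,1)$, and let $\mathbb P$ be its law. Let $i\in\{1,2\}$, and suppose that $m/(n\ell_i(n^\alpha))\to\tau\in(0,\infty)$ as $n\to\infty$.*

*(a) In probability,*
$$
\frac{\underline K_{n+m}}{\hat K_{n+m}}\to\Theta_i^-(\tau),\qquad\frac{\overline K_{n+m}}{\hat K_{n+m}}\to\Theta_i^+(\tau).
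$$

*(b) Let $k\to\infty$ with $k=o(n^\alpha)$, and let $\gamma\in[0,1)$. If a statistic $L_n$ satisfies*
$$
\limsup_n\sup_{Q\in\mathscr Q_i(n,k)}\mathbb P_Q[K_{n+m}<L_n]\le\gamma, \tag{4}
$$
*then, for every $\delta>0$,*
$$
\limsup_n\mathbb P\big[L_n>(\Theta_i^-(\tau)+\delta)\hat K_{n+m}\big]\le\gamma .
$$
*If instead (4) holds for the event $\{K_{n+m}>L_n\}$, then $\limsup_n\mathbb P[L_n<(\Theta_i^+(\tau)-\delta)\hat K_{n+m}]\le\gamma$.*

By part (b), a valid bound can improve on (3) no more often than it is allowed to fail. The limiting interval depends neither on $h$ nor on the confidence level. By contrast, (1) shows that the equal-tailed credible intervals, divided by $\hat K_{n+m}$, shrink to the point $1$. Since $K_n/\hat K_{n+m}\to0$, the same limits apply to $K_{n,m}$.

The result extends to the total number $K_\infty$ of species, with $\underline K_\infty$ defined by putting $m=\infty$ in (3).

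**Corollary 1.** *Let $C_1=4^{-\alpha}\Gamma(1-\alpha)$ and $C_2=C_1/\Gamma(1+\alpha)$. Under the prior of Theorem 1,*
$$
\frac{\underline K_\infty}{K_n\,\ell_i(K_n)^\alpha}\to C_i
$$
*in probability. If $k$ is as in Theorem 1(b) and $L_n$ satisfies (4) with $m=\infty$, then $\limsup_n\mathbb P[L_n>(C_i+\delta)K_n\ell_i(K_n)^\alpha]\le\gamma$ for every $\delta>0$.*

We turn to the worst case over $\mathscr Q_i(n,k)$. The multiplicative error of a positive statistic $L_n$ is
$$
\operatorname{err}(L_n)=\max\{L_n/K_{n+m},\,K_{n+m}/L_n\}.
$$
Let $K^*_{n+m}$ be the geometric mean of the two endpoints in (3).

**Theorem 2.** *Let $k=k_n\to\infty$ with $k\le n/2$. Consider either of the following cases:*

*(I) $i=1$, $\ m/(n\log k)\to\infty$, and $a=\sqrt{n\log k/m}$;*

*(II) $i=2$, $\ m\ge2n$, and $a=\pi^{-1}\log k\,\arctan\sqrt{n/m}$.*

*Then, for every $\delta\in(0,1)$,*
$$
\lim_n\sup_{Q\in\mathscr Q_i(n,k)}\mathbb P_Q\big[\operatorname{err}(K^*_{n+m})>\coth((1-\delta)a)\big]=0, \tag{5}
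$$
$$
\liminf_n\,\inf_{L_n}\sup_{Q\in\mathscr Q_i(n,k)}\mathbb P_Q\big[\operatorname{err}(L_n)>\coth((1+\delta)a)\big]\ge\frac12. \tag{6}
$$

In case (I) the minimax error is therefore asymptotic to $\sqrt{m/(n\log k)}$. In case (II) one formula covers three regimes:

- For fixed $t=m/n\ge2$, the relative error is $k^{-(2/\pi)\arctan(t^{-1/2})+o(1)}$.
- For $m\sim\tau n\ell_2(k)$, the multiplicative error tends to $\coth(\tau^{-1/2})$.
- For $m/(n\log^2k)\to\infty$, it is asymptotic to $\pi\sqrt{m/n}/\log k$.

We do not determine the worst-case constant over $\mathscr Q_1(n,k)$ when $m=O(n\log k)$.

## 3. Illustration

Take $\alpha=1/2$, which includes the normalized inverse Gaussian prior. Then $R^-=\tanh$ and $R^+=\coth$, while
$$
\nu^-=2\sum_{j\ge1}\delta_{\pi^2(j-1/2)^2},\qquad\nu^+=\delta_0+2\sum_{j\ge1}\delta_{\pi^2j^2}.
$$
Consequently,
$$
\begin{aligned}
\Theta_1^-(\tau)&=\frac12\sqrt{\frac\pi\tau}\,\Big(1-\frac8{\pi^2}\sum_{j\text{ odd}}\frac{\mathrm e^{-\pi^2j^2\tau/4}}{j^2}\Big),\\
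\Theta_1^+(\tau)&=\frac12\sqrt{\frac\pi\tau}\,\Big(\tau+\frac13-\frac2{\pi^2}\sum_{j\ge1}\frac{\mathrm e^{-\pi^2j^2\tau}}{j^2}\Big).
\end{aligned} \tag{7}
$$

**Table 1.** *Limits of the best intervals for $K_{n+m}/\hat K_{n+m}$ when $\alpha=1/2$.*

| $\tau$ | All populations, $m\sim\tau n\ell_1(K_n)$ | Completely monotone class, $m\sim\tau n\ell_2(K_n)$ |
|---|---|---|
| 1/4 | (0.997, 1.003) | (0.964, 1.037) |
| 1 | (0.825, 1.182) | (0.762, 1.313) |
| 4 | (0.443, 1.920) | (0.462, 2.164) |
| 16 | (0.222, 3.619) | (0.245, 4.083) |

In the limit, the data alone confirm the Bayesian estimate to within $0.4\%$ at $m=\frac14n\log K_n$. At $m=4n\log K_n$ they confirm it only to within a factor of about two. By Corollary 1, such data certify the existence of about $\frac12K_n\sqrt{\pi\log K_n}$ species with no assumption, and of about $\pi^{-1}K_n\log K_n$ species under complete monotonicity. Comparison with Theorem 2 shows that $\alpha=1/2$ is a worst case for the completely monotone class.

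These values are limits on a logarithmic scale, and we make no claim about their accuracy in moderate samples. The tolerance $\varepsilon$ was chosen for the proofs and would need calibration in practice.

## Appendix

We first collect some standard facts. A Bernstein function has the form $c+du+\psi(u)$, with $c,d\ge0$ and $\psi\in\mathscr B_1$. It is *complete* if $\psi\in\mathscr B_2$. A Stieltjes function has the form $g(s)=c+\int_{[0,\infty)}(x+s)^{-1}\nu(\mathrm dx)$, with $c\ge0$ and $\nu\ge0$. Let $\Omega=\mathbb C\setminus(-\infty,0]$. We use the following results from [26, Chapters 2, 3, 6 and 7].

- A function $f\ge0$ on $(0,\infty)$ is a complete Bernstein function if and only if $f(1/s)$ is a Stieltjes function. Equivalently, $f$ extends analytically to $\Omega$ with $\operatorname{Im}f\ge0$ on the upper half-plane. If $f\not\equiv0$, then $0\le\arg f(z)\le\arg z$ there.
- If $g\not\equiv0$ is a Stieltjes function, so is $1/(sg(s))$.
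- These classes, and the completely monotone functions, are closed under finite pointwise limits.

By monotonicity and concavity, a sequence of Bernstein functions that is bounded at one point has a subsequence converging locally uniformly on $(0,\infty)$.

For Bessel functions we refer to [28]. For $\beta>-1$,
$$
I_\beta(\zeta)=\frac{(\zeta/2)^\beta}{\Gamma(1+\beta)}E_\beta(\zeta^2),\qquad E_\beta(s)=\prod_{y\in\mathcal Z_\beta}\Big(1+\frac s{y^2}\Big).
$$
For $\beta\in(0,1)$, the difference $I_{-\beta}-I_\beta$ is a positive multiple of the Macdonald function. Hence $R^-<1<R^+$ on $(0,\infty)$. The large argument expansions give
$$
|E_\beta(\zeta^2)|\le C(1+|\zeta|)^{-\beta-1/2}\mathrm e^{\operatorname{Re}\zeta},\qquad R^\pm(\zeta)=1+O(\mathrm e^{-2\operatorname{Re}\zeta}). \tag{8}
$$
The first bound holds for $\operatorname{Re}\zeta\ge0$, and the second holds uniformly as $\operatorname{Re}\zeta\to\infty$. Moreover,
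$$
g^\pm(s):=s^{-\alpha}R^\pm(\sqrt s)=\int\frac{\nu^\pm(\mathrm dx)}{x+s}. \tag{9}
$$
Indeed, $g^-=C_2E_\alpha/E_{-\alpha}$, and $\mathcal Z_{-\alpha}$ and $\mathcal Z_\alpha$ interlace, with the smallest zero in $\mathcal Z_{-\alpha}$. So $g^-$ is a Stieltjes function. So is $g^+(s)$, which equals $1/(sg^-(s))$ with $\alpha$ replaced by $1-\alpha$. Both vanish at infinity, and their residues follow from the Wronskian $J_\beta J'_{-\beta}-J_\beta'J_{-\beta}=-2\sin(\pi\beta)/(\pi y)$.

Lastly, $z=1/\sin^2\phi$ maps the strip $0<\operatorname{Re}\phi<\pi$ onto $\Omega$, identifying only $\phi$ and $\pi-\phi$. Since $z-1=\cot^2\phi$, we have $|z-1|\le1$ exactly when $|\operatorname{Re}\phi-\pi/2|\le\pi/4$.

**Proof of Proposition 1.** Let $e_N=\mathbb E_Q[K_N]$ for $N\ge n$. The total variation distance between the Binomial$(N,q)$ and Poisson$(Nq)$ laws is at most $q$ [2]. Hence $e_N$ is within $1$ of $\int N_Q(y/N)\mathrm e^{-y}\mathrm dy$. Also $\psi(N)=\int G(y/N)\mathrm e^{-y}\mathrm dy$. Since $r$ is increasing and concave on $[1,\infty)$, condition (2) and Jensen's inequality give
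$$
|e_N-\psi(N)|\le1+r(k+\psi(N)).
$$
As $e_N\ge k$, it follows that $\psi(N)=e_N+O(r(e_N))$.

In the same way, $\mathbb E_Q[M_n(l)]$ is within $1$ of $\int N_Q(y/n)(p_{l-1}-p_l)(y)\mathrm dy$. Each $p_l$ is a probability density that stochastically dominates $p_0$, so $\int G(y/n)p_l(y)\mathrm dy\le\psi(n)$. Therefore
$$
\Big|\mathbb E_Q[M_n(l)]-\int p_l(nx)\rho(\mathrm dx)\Big|\le1+2r(k+\psi(n))=O(r(e_n)).
$$

The number of species seen at least $l$ times in $N$ draws is a sum of negatively associated indicators, with mean at most $e_N$. Bernstein's inequality applies to such sums [8]. For large $k$, this number therefore deviates from its mean by more than $r(e_N)$ with probability at most $2\exp(-\frac13\log^2e_N)$.

Apply this bound with $N=n$ and $l\le2\log^2e_n$. Apply it also with $l=1$ at each $N_j=\min\{N\ge n:e_N\ge e_n+j\}$ that exists. The probabilities have sum $o(1)$. The increments of $e_N$ are at most one, so monotonicity gives $K_N=e_N+O(r(e_N))$ for all $N\ge n$. If there is a last $N_j$, we use here that $K_\infty=\lim_Ne_N\le e_n+j+1$. The claims follow because $r(e_N)/e_N\le r(e_n)/e_n=o(\varepsilon)$. ∎

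For $x,y>0$ let $d(x,y)=|\sqrt x-\sqrt y|/(\sqrt x+\sqrt y)$. Then
$$
d(x,y)\le\mathrm e^{-2a}\iff\max(x/y,\,y/x)\le\coth^2a. \tag{10}
$$
Put $\omega_1(t)=1/(1+t)$ and $\omega_2(t)=(2/\pi)\arctan(t^{-1/2})$.

**Lemma 1.** *Let $\kappa\in(0,1)$. If $K_n$ exceeds a constant depending only on $\kappa$, then for all $\psi_1,\psi_2\in\mathscr F_i$ and all $t\ge1$,*
$$
d\big(\psi_1(n+tn),\psi_2(n+tn)\big)\le K_n^{-\kappa^2\omega_i(t)}.
$$

*Proof.* Let $V(z)=\psi_1(nz)/\psi_2(nz)$. If $i=1$, both functions have positive real part on $\operatorname{Re}z>0$, so $|\arg V|<\pi$ there. If $i=2$, the bound on the argument of a complete Bernstein function gives $|\arg V|<\pi$ on $\Omega$. On the respective domain, $B=(\sqrt V-1)/(\sqrt V+1)$ is thus analytic, with $|B|<1$ and $|B|\le|V-1|$.

For any $\psi\in\mathscr B_1$,
$$
\psi(nz)=\psi(n)-\sum_{l\ge1}\mu_l(1-z)^l,\qquad\mu_l=\int p_l(nx)\rho(\mathrm dx),\qquad\sum_{l\ge1}\mu_l=\psi(n).
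$$
So, for $|z-1|\le\kappa$ and large $K_n$,
$$
|B(z)|\le\frac{2\varepsilon/(1-\kappa)+2(1+\varepsilon)\kappa^{\log^2K_n}}{(1-\kappa)(1-\varepsilon)}\le K_n^{-\kappa/2}.
$$

Write $z=1+\kappa(w-1)$. For $i=1$, regard $B$ as a function of $1/w$ on the strip $0<\operatorname{Re}(1/w)\le1/2$. For $i=2$, put $w=1/\sin^2\phi$ and use the strip $0<\operatorname{Re}\phi\le\pi/4$. In both cases the right edge is mapped into the circle $|z-1|=\kappa$.

At $w=1+t/\kappa$, Hadamard's three lines theorem bounds $|B|$ by $K_n^{-\kappa/w}$ for $i=1$, and by $K_n^{-(2\kappa/\pi)\arctan\sqrt{\kappa/t}}$ for $i=2$. Both are at most $K_n^{-\kappa^2\omega_i(t)}$. ∎

We shall use the following consequence. Let $K_n\to\infty$, let $\psi_1,\psi_2\in\mathscr F_i$ vary with $n$, and put $v=n\ell_i(K_n)$. Along a subsequence, the functions $\psi_j(vz)/\psi_2(v)$ converge locally uniformly to positive Bernstein functions $f_j$, which are complete if $i=2$. Letting $\kappa\uparrow1$ in Lemma 1, we get for all $z>0$
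$$
d(f_1(z),f_2(z))\le\begin{cases}\mathrm e^{-1/z},&i=1,\\ \mathrm e^{-2/\sqrt z},&i=2.\end{cases} \tag{11}
$$

For a Bernstein function $f$, the transform $\mathcal Sf(s)=s\int_0^\infty\mathrm e^{-sz}f(z)\mathrm dz$ is a Stieltjes function. If $i=1$, then (11) and concavity give $|f_1(z)-f_2(z)|\le C(1+z)\mathrm e^{-1/z}$. Since $sz+1/z\ge2b\sqrt s+(1-b^2)sz$, this yields
$$
\mathcal Sf_1(s)-\mathcal Sf_2(s)=O(\mathrm e^{-2b\sqrt s})\quad\text{as }s\to+\infty,\text{ for every }b\in(0,1). \tag{12}
$$

**Lemma 2.** *Let $g$ be a Stieltjes function such that $g(s)-s^{-\alpha}=O(\mathrm e^{-2b\sqrt s})$ as $s\to+\infty$, for every $b\in(0,1)$. Then $g-g^-$ and $g^+-g$ are completely monotone.*

*Proof.* The constant term of $g$ is zero, and its measure satisfies $\nu[0,x]\le2xg(x)=O(x^{1-\alpha})$ as $x\to\infty$. Fix $b\in(0,1)$ and a sign, and put $g_b(s)=s^{-\alpha}R^\pm(b\sqrt s)$. Let
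$$
W(s)=E_{-\alpha}(b^2s)^2\ \text{ for the sign }-,\qquad W(s)=-sE_{1-\alpha}(b^2s)^2\ \text{ for the sign }+.
$$
Then $W$ and $Wg_b$ are entire, and $W(-x)\ge0$ for $x\ge0$. By (8), both are $O((1+|s|)^{\alpha-1/2}\mathrm e^{2b\operatorname{Re}\sqrt s})$. In particular, $\int W(-x)(1+x)^{-1}\nu(\mathrm dx)<\infty$.

Consider the entire function
$$
H(s)=\int\frac{W(s)-W(-x)}{s+x}\,\nu(\mathrm dx)-W(s)g_b(s).
$$
Where $|s+x|\le1$, bound the integrand by Cauchy's estimate for $W'$. Elsewhere use $|s+x|\ge(1+x)/(2+|s|)$. This gives
$$
|H(s)|\le C(1+|s|)^2\mathrm e^{2b\operatorname{Re}\sqrt s}.
$$
Thus $H$ has order at most $1/2$ and is polynomially bounded on the negative axis. For $s>0$,
$$
H(s)=W(s)\big(g(s)-g_b(s)\big)-\int\frac{W(-x)}{x+s}\,\nu(\mathrm dx).
$$
The hypothesis and (8) give $g-g_b=O(s^{-\alpha}\mathrm e^{-2b\sqrt s})$, so $H(s)\to0$ as $s\to+\infty$. By the Phragmén-Lindelöf theorem in the upper and lower half-planes, $H$ is a polynomial. Hence $H=0$.

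It follows that $\pm(g_b-g)$ is the product of $1/|W(s)|$ and a Stieltjes function. By the product formula for $E_\beta$, the function $1/|W|$ is completely monotone on $(0,\infty)$. Therefore so is $\pm(g_b-g)$. Now let $b\uparrow1$. ∎

The next lemma constructs the least favourable priors. For a Bernstein function $f$ with $f(0+)=0$, write $c_l(f)=(-1)^{l-1}f^{(l)}(1)/l!$, so that
$$
f(z)=\sum_{l\ge1}c_l(f)\{1-(1-z)^l\},\qquad0\le z\le1. \tag{13}
$$
For $f(z)=z^\alpha$ these coefficients are $c_{l,\alpha}=\alpha\Gamma(l-\alpha)/(\Gamma(1-\alpha)\,l!)\asymp l^{-1-\alpha}$.

**Lemma 3.** *Fix $\alpha,\eta\in(0,1)$ and $i\in\{1,2\}$. For large $A$ there are Bernstein functions $f^\pm$ with $f^\pm(0+)=0$ such that, as $A\to\infty$,*
$$
\sup_{l\ge1}\big|c_l(f^\pm)/c_{l,\alpha}-1\big|=O(\mathrm e^{-(1-\eta)A/2}). \tag{14}
$$
*For $i=1$ they are $f^\pm(z)=z^\alpha\Theta_1^\pm(z/A)$. For $i=2$ they are complete, and for $z\ge1$,*
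$$
f^-(z)\le z^\alpha R^-\Big(\frac A\pi\arcsin z^{-1/2}\Big),\qquad f^+(z)\ge z^\alpha R^+\Big(\frac A\pi\arcsin z^{-1/2}\Big). \tag{15}
$$

*Proof.* Let $i=1$. By (9),
$$
f^\pm(z)=\Gamma(1+\alpha)\int\frac{1-\mathrm e^{-zx}}x\,\nu_A(\mathrm dx),
$$
where $\nu_A$ has Stieltjes transform $s^{-\alpha}R^\pm(\sqrt{As})$. The same formula gives $z^\alpha$ for the measure with Stieltjes transform $s^{-\alpha}$. Moreover, $c_l(f^\pm)=\Gamma(1+\alpha)\int x^{-1}p_l(x)\nu_A(\mathrm dx)$.

Represent the entire function $p_l(x)/x$ by Cauchy's formula on the parabola
$$
\mathcal C=\{(y+\mathrm i\sqrt A/2)^2:y\in\mathbb R\},
$$
which surrounds $[0,\infty)$. Since $p_l$ decays exponentially along $\mathcal C$, Fubini's theorem gives
$$
|c_l(f^\pm)-c_{l,\alpha}|\le C\int_{\mathcal C}|p_l(x)|\,|x|^{-1-\alpha}\,\big|R^\pm(\sqrt{-Ax})-1\big|\,|\mathrm dx|.
$$
On $\mathcal C$ we have $\operatorname{Re}\sqrt{-Ax}=A/2$ and $|p_l(x)|=\mathrm e^{A/2}p_l(|x|)$. Let $\gamma_l$ be the Gamma density with shape $l-\alpha$. Using (8) and the variable $u=|x|$, we obtain
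$$
\Big|\frac{c_l(f^\pm)}{c_{l,\alpha}}-1\Big|\le C\mathrm e^{-A/2}\int_{A/4}^\infty\gamma_l(u)\sqrt{\frac u{u-A/4}}\,\mathrm du\le C\sqrt A\,\mathrm e^{-A/2}.
$$
For the last step, split the integral at $A/4+1$ and use that the $\gamma_l$ are uniformly bounded on $[1,\infty)$.

Now let $i=2$. Let $\Lambda=\log R^\pm$ on the right half-plane, taken real on the positive axis. By (9), $0\le\arg g^\pm(s)\le|\arg s|$ for $\operatorname{Im}s<0$. Hence
$$
-\alpha\pi\le\operatorname{Im}\Lambda\le(1-\alpha)\pi\quad\text{on the fourth quadrant}. \tag{16}
$$
For $0<\operatorname{Re}\phi<\pi$ define
$$
D(\phi)=\Lambda(A\phi/\pi)+D_0(\phi),\qquad D_0(\phi)=\sum_{j\ge1}\big\{\Lambda(jA+A\phi/\pi)+\Lambda(jA-A\phi/\pi)\big\}.
$$
The series converges by (8), and $D(\pi-\phi)=D(\phi)$. So $D$ is an analytic function of $z=1/\sin^2\phi\in\Omega$. It is real for $z\ge1$, and hence for all $z>0$. Set $f^\pm(z)=z^\alpha\mathrm e^{D}$. For real $\phi$ all terms of $D$ have the sign $\pm$, which gives (15).

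For $\operatorname{Im}z>0$ choose $\phi$ with $0<\operatorname{Re}\phi<\pi/2$ and $\operatorname{Im}\phi<0$. The function $D_0$ is bounded on $|\operatorname{Re}\phi|\le\pi/2$. It is even and real for real $\phi$, so it is real for imaginary $\phi$, which corresponds to $z<0$.

By (16), the harmonic function $\alpha\arg z+\operatorname{Im}D$ is therefore bounded on the upper half-plane. It vanishes on the positive axis, and its limit points on the negative axis lie in $[0,\pi]$. By the maximum principle it takes values in $[0,\pi]$. Thus $f^\pm$ is a complete Bernstein function.

On the open set where $|\operatorname{Re}\phi-\pi/2|<(1+\eta)\pi/4$, estimate (8) gives
$$
|f^\pm(z)-z^\alpha|\le C\mathrm e^{-(1-\eta)A/2}|z|^\alpha .
$$
In particular $f^\pm(0+)=0$. This set does not depend on $A$, and it contains $\{|z-1|\le1\}\setminus\{0\}$. Also $|\operatorname{Re}\phi-\pi/2|=\frac12|\arg z|+o(1)$ as $z\to0$. So the set contains a domain
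$$
\{z\ne0:\ |z-1|<1+\eta',\ |\arg z|<\pi/2+\eta'\},\qquad\eta'>0.
$$
By the transfer theorem [14, Theorem 1], an analytic function bounded by $M|z|^\alpha$ on such a domain has $l$th Taylor coefficient at $1$ of modulus at most $C_{\alpha,\eta'}Ml^{-1-\alpha}$. This proves (14). ∎

The function $f^-$ is bounded, so it belongs to $\mathscr B_i$. The function $f^+$ has a linear term $d_0z$, which we replace by $d_0z^\vartheta$ with $\vartheta\in(\alpha,1)$. The result belongs to $\mathscr B_i$, and each ratio $c_l/c_{l,\alpha}$ changes by at most $d_0(1-\vartheta)/(\alpha(1-\alpha))$. Given $A$, $n$ and $m$, we take $\vartheta$ so close to $1$ that (14) is preserved and $f^+$ changes by a factor within $1\pm1/n$ on $[1/n,n+m]$. This factor is absorbed in the error terms below.

To compare priors at a fixed sample size we use the latent variable of [20], which also underlies [11]. Given $\psi\in\mathscr B_i$, let $\mathbb P_\psi$ be the law under which species $j$ produces individuals at the times of a Poisson process of rate $\Delta_j$. On $\{T>0\}$, the individuals in order of arrival form a sample from $Q=(\Delta_j/T)$. The $N$th arrives at time $U_N=\xi_N/T$, where $(\xi_N)$ are the arrival times of a unit rate Poisson process, independent of $(\Delta_j)$ and of the sample. If $T=0$, put $U_N=\infty$.

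Write $\lambda=1+m/n$. The following facts hold uniformly in $\psi$ and $m\ge0$, as $k\to\infty$ with $k\le n$.

- **(E1)** Outside an event of vanishing probability, $T>0$ implies that $Q$ satisfies (2) with the exponent $\psi(\cdot/T)$.
- **(E2)** Outside an event of vanishing probability, $\psi(U_n)\ge k$ implies that $K_{n+m}=\psi(\lambda U_n)\{1+O(k^{-1/2}\log k)\}$.
- **(E3)** Let $\mu_l=\int p_l(ux)\rho(\mathrm dx)$, and define $\mu_l^0$ likewise from $\psi^0$. If $|\mu_l/\mu_l^0-1|\le\epsilon_0$ for all $l\ge1$, then the laws under $\mathbb P_\psi$ and $\mathbb P_{\psi^0}$ of the unlabelled record up to time $u$ are within $\epsilon_0\sqrt{\psi^0(u)}$ in total variation.

To see this, let $\mathcal N$ be a unit rate Poisson process. Bernstein's inequality at the integers and monotonicity show that $|\mathcal N(s)-s|\le r(k+s)$ for all $s\ge0$, with probability tending to one. The process $\#\{j:\Delta_j>x\}$ has the law of $\mathcal N(G(x))$, which gives (E1).

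The number of species seen by time $u$ is a process with the law of $\mathcal N(\psi(u))$. Also $U_{n+m}/(\lambda U_n)=1+O_{\mathbb P}(n^{-1/2})$, and $\psi(cu)/\psi(u)$ lies between $1$ and $c$. This gives (E2).

Finally, the numbers of species seen exactly $l$ times by time $u$ are independent Poisson$(\mu_l)$ variables. Given these numbers, the arrival times are independent and uniform. The Hellinger bound on total variation is $\{\sum_l(\sqrt{\mu_l}-\sqrt{\mu_l^0})^2\}^{1/2}$, which gives (E3).

**Proof of Theorem 1.** We begin with (b), for lower bounds. For upper bounds, use $f^+$ in place of $f^-$ and reverse the inequalities on $L_n$ and $K_{n+m}$. Let
$$
\mathcal E_n=\{L_n>(\Theta_i^-(\tau)+\delta)\hat K_{n+m}\},
$$
and let $\mathbb P_0$ correspond to the exponent $u^\alpha$.

Fix a small $\eta>0$, a number $w>0$ and an interval $I\subset[w/(1+\eta),w]$. Apply Lemma 3 with $A=(1+3\eta)\log n^\alpha$, and set
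$$
u_0=nw,\qquad\psi(u)=u_0^\alpha f^-(u/u_0),\qquad\mathcal A_n=\{U_n/n\in I\}.
$$
Since $(1-\eta)(1+3\eta)>1$, (14) and (E3) show that the laws of the record up to time $u_0$ under $\mathbb P_\psi$ and $\mathbb P_0$ are at distance $o(1)$. Both $\mathcal A_n$ and $\mathcal A_n\cap\mathcal E_n$ are determined by this record.

Work under $\mathbb P_\psi$ on $\mathcal A_n$, discarding events of vanishing probability. By (13), (14) and (E2), we have $K_n\sim U_n^\alpha$ and
$$
\frac{K_{n+m}}{\hat K_{n+m}}\sim\frac{f^-(Z)}{Z^\alpha},\qquad Z=\frac{\lambda U_n}{u_0}\in\Big[\frac\lambda{1+\eta},\lambda\Big].
$$
By Lemma 3 and the continuity of $\Theta_i^-$, this ratio is eventually below $\Theta_i^-(\tau)+\delta$ if $\eta$ is small enough. The choice of $\eta$ does not depend on $w$. So $\mathcal E_n$ implies $K_{n+m}<L_n$.

Moreover, $Q\in\mathscr Q_i(n,k)$. Condition (2) holds by (E1). The bound $\mathbb E_Q[K_n]\ge k$ follows from Markov's inequality, because $K_n/k\to\infty$.

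Given $(\Delta_j)$ and $U_n$, the observations are independent draws from $Q$. Hence (4) gives
$$
\mathbb P_\psi[\mathcal A_n\cap\mathcal E_n]\le\gamma\,\mathbb P_\psi[\mathcal A_n]+o(1),
$$
and the same inequality holds under $\mathbb P_0$. Under $\mathbb P_0$ we have $U_n/n\to1/T$ almost surely, and $T$ has a continuous law. Therefore
$$
\limsup_n\mathbb P_0[\mathcal E_n,\ 1/T\in I]\le\gamma\,\mathbb P_0[1/T\in I].
$$
The density $h(T)$ is a limit in $L^1(\mathbb P_0)$ of nonnegative finite combinations of the indicators of such events $\{1/T\in I\}$. So $\limsup_n\mathbb P[\mathcal E_n]\le\gamma$, which proves (b).

We turn to (a). By Proposition 1, part (b) applies to the endpoints (3) with $\gamma=0$. It remains to show that they are asymptotically no further out than $\Theta_i^\pm(\tau)\hat K_{n+m}$.

Since $\mathbb P$ is absolutely continuous with respect to $\mathbb P_0$, we may use (E1), Markov's inequality as above, and Proposition 1. They show that $\psi_2(u)=(u/T)^\alpha$ belongs to $\mathscr F_i$ with probability tending to one. Almost surely, $\psi_2(n+m)\sim\hat K_{n+m}$ and $(n+m)/(n\ell_i(K_n))\to\tau$.

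Take any $\psi_1\in\mathscr F_i$ and pass to a subsequence as in (11), where now $f_2(z)=z^\alpha$. It suffices to show that every limit $f_1$ satisfies
$$
z^\alpha\Theta_i^-(z)\le f_1(z)\le z^\alpha\Theta_i^+(z),\qquad z>0. \tag{17}
$$

For $i=2$, Lemma 2 applies to $g(s)=f_1(1/s)$ by (11). It gives $g^-\le g\le g^+$, which is (17).

For $i=1$, Lemma 2 applies to $g=\mathcal Sf_1/\Gamma(1+\alpha)$ by (12). All three functions in (17) vanish at $0$. By (9), the Laplace transforms of their derivatives are $\Gamma(1+\alpha)$ times $g^-$, $g$ and $g^+$. The differences $g-g^-$ and $g^+-g$ are completely monotone. By Bernstein's theorem and uniqueness of Laplace transforms, the three derivatives are therefore ordered. Integration gives (17). ∎

**Proof of Corollary 1.** Since $g^-(0)=C_2$, formula (9) gives $\tau^\alpha\Theta_i^-(\tau)\to C_i$ as $\tau\to\infty$. Also $\underline K_\infty\ge\underline K_{n+m}$ for every $m$. So Theorem 1(a) shows that the ratio in the corollary is asymptotically at least $C_i$.

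For the converse, repeat the proof of Theorem 1(b). Under $\mathbb P_\psi$, the number $K_\infty$ is Poisson with mean $u_0^\alpha f^-(\infty)$. By Lemma 3, $f^-(\infty)\le C_i\ell_i(\mathrm e^A)^\alpha$. On $\mathcal A_n$ we have $u_0^\alpha\le(1+\eta+o(1))K_n$. Hence, for small $\eta$,
$$
K_\infty<(C_i+\delta)K_n\ell_i(K_n)^\alpha
$$
on $\mathcal A_n$, outside an event of vanishing probability. The rest of the argument is unchanged. By Proposition 1, it applies to $L_n=\underline K_\infty$ with $\gamma=0$. ∎

**Proof of Theorem 2.** We may assume $\delta\le1/5$. Put $t=m/n$. In both cases $a\le\frac15\log k$ for large $n$, since $\arctan(2^{-1/2})<\pi/5$. For fixed $0<c_1<c_2\le6/5$, the inequality $\sinh x\le x\mathrm e^x$ gives
$$
\log\frac{\coth(c_1a)}{\coth(c_2a)}=\int_{c_1a}^{c_2a}\frac{2\,\mathrm dx}{\sinh2x}\ge\frac{c_2-c_1}{c_2}\,k^{-12/25}. \tag{18}
$$
So a factor $1+O(k^{-1/2}\log^2k)$ can be absorbed by an arbitrarily small change in the constant multiplying $a$.

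*Proof of (5).* On the event of Proposition 1,
$$
\operatorname{err}(K^*_{n+m})^2\le\mathrm e^{2\varepsilon}\sup_{\psi_1,\psi_2\in\mathscr F_i}\frac{\psi_1(n+m)}{\psi_2(n+m)}. \tag{19}
$$
In case (II), the claim follows from Lemma 1, (10), (18) and $K_n\ge k/2$.

In case (I), let $f_1,f_2$ be limits as in (11), and put $g_j=\mathcal Sf_j$. Define
$$
B(\zeta)=\frac{\sqrt{g_1(\zeta^2)}-\sqrt{g_2(\zeta^2)}}{\sqrt{g_1(\zeta^2)}+\sqrt{g_2(\zeta^2)}}.
$$
As in Lemma 1, $B$ is analytic and bounded by $1$ on $\operatorname{Re}\zeta>0$. We have $g_2(s)\ge c/s$ for $s\ge1$ and some $c>0$. So (12) shows that $B(\zeta)\mathrm e^{2b\zeta}$ is bounded on the positive axis, for every $b\in(0,1)$.

By the Phragmén-Lindelöf theorem in the two quadrants, this function is bounded on the half-plane. By the maximum principle it is then bounded by $1$. Letting $b\uparrow1$ and using (10), we get $g_1(s)/g_2(s)\le\coth^2\sqrt s$ for $s>0$.

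Monotonicity and concavity give $f_1(z)\ge f_1(\tau)\min(1,z/\tau)$ and $f_2(z)\le f_2(\tau)(1+z/\tau)$. Applying $\mathcal S$, we find
$$
\frac{f_1(\tau)}{f_2(\tau)}\le\tau\cdot s\coth^2\!\sqrt s\cdot\frac{1+(s\tau)^{-1}}{1-\mathrm e^{-s\tau}}.
$$
Take $s=\tau^{-1/2}$, and fix $\tau$ so large that the right side is less than $(1+\delta/2)\tau$.

Let $v=n\log K_n$. By compactness, for large $K_n$ all $\psi_1,\psi_2\in\mathscr F_1$ satisfy
$$
\psi_1(u)/\psi_2(u)\le(1+\delta)u/v
$$
at $u=\tau v$. This extends to all $u\ge\tau v$, because $\psi_1(u)/u$ decreases and $\psi_2$ increases. For $2n\le u<\tau v$, Lemma 1 bounds the ratio by a constant. Since $a\to0$, the right side of (19) is at most $(1+\delta+o(1))a^{-2}$. Now (5) follows from $\coth x\ge1/x$.

*Proof of (6).* Fix a small $\eta\le1/10$ and put $c=\eta^{3/2}$. Apply Lemma 3 with $\alpha=1/2$ and $A=(1+3\eta)\log k$, and let $f^0(z)=\sqrt z$. For $\bullet\in\{-,0,+\}$ define
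$$
\psi^\bullet(u)=ck\big\{f^\bullet(\eta+(1-\eta)u)-f^\bullet(\eta)\big\}+\frac{4ku}{u+b},
$$
where $b>0$ is chosen so that $(\psi^0)'(0)=(1+\eta)n$. These exponents belong to $\mathscr B_i$, since the shift multiplies the Lévy measure by an exponential function.

We have $n\le4k/b\le2n$, so $b\le2$. Under $\mathbb P_{\psi^0}$, the total mass $T$ has mean $(1+\eta)n$ and variance
$$
-(\psi^0)''(0)\le k/4+2n^2/k=o(n^2).
$$
Hence $U_n\to1/(1+\eta)$ in probability.

At time $1$, the means in (E3) equal $ck(1-\eta)^lc_l(f^\bullet)$ plus a nonnegative term common to the three exponents. Also $\psi^0(1)\le5k$. By (14) and (E3), the three laws of the record up to time $1$ are at distance $o(1)$. So $U_n\to1/(1+\eta)$ under $\mathbb P_{\psi^\pm}$ as well.

From now on we discard events of vanishing probability. Then $4kU_n/(U_n+b)\ge1.2k$, and (E2) gives $K_n\ge1.1k$. Negative association gives $\operatorname{Var}_QK_n\le\mathbb E_Q[K_n]$, so Chebyshev's inequality shows that $\mathbb E_Q[K_n]\ge k$. Together with (E1), this gives $Q\in\mathscr Q_i(n,k)$.

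Put
$$
Z=\eta+(1-\eta)\lambda U_n,\qquad Y=\frac4c\,\frac{\lambda U_n}{\lambda U_n+b}-\sqrt\eta,\qquad V^\pm=ck\{f^\pm(Z)+Y\}.
$$
Then $1\le Y\le4/c$ and $Z-1\ge(1-4\eta)t$. By (13) and (14), $f^\pm(\eta)=\sqrt\eta+O(k^{-1/2})$. So (E2) gives
$$
K_{n+m}=V^\pm\{1+O(k^{-1/2}\log k)\}\qquad\text{under }\mathbb P_{\psi^\pm}. \tag{20}
$$
We claim that, for small $\eta$ and large $n$,
$$
V^+/V^-\ge\coth^2((1+\delta/2)a). \tag{21}
$$

In case (I), $Z/A\to\infty$. By (7), $f^-(Z)\sim\frac12\sqrt{\pi A}$ and $f^+(Z)\sim\frac12Z\sqrt{\pi/A}$, and both diverge. Thus $V^+/V^-\sim Z/A\ge(1-7\eta)a^{-2}$. This gives (21), because $a\to0$.

In case (II), put $a'=(1+\delta/4)a$. By the concavity of $\arctan$, for small $\eta$,
$$
\frac A\pi\arcsin Z^{-1/2}=\frac A\pi\arctan(Z-1)^{-1/2}\le a'.
$$
So (15) yields
$$
\frac{V^+}{V^-}\ge\frac{\coth a'+y}{\tanh a'+y},\qquad y=\frac Y{\sqrt Z}=O\Big(\frac a{\log k}\Big).
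$$
Along subsequences where $a$ is bounded, $y=o(\tanh a')$, while $\coth a'/\coth((1+\delta/2)a)$ stays above a constant greater than $1$. Along subsequences where $a\to\infty$, the number $y$ is bounded. Then $V^+/V^--1$ is at least a constant times $\mathrm e^{-2a'}$, which dominates $\coth^2((1+\delta/2)a)-1$. This proves (21).

Let $L_n$ be any positive statistic. The event $\{U_n\le1,\ L_n\le\sqrt{V^+V^-}\}$ is determined by the record up to time $1$. So either it has probability at least $1/2-o(1)$ under $\mathbb P_{\psi^+}$, or its complement has probability at least $1/2-o(1)$ under $\mathbb P_{\psi^-}$. In either case, (20), (21) and (18) give $\operatorname{err}(L_n)>\coth((1+\delta)a)$ with probability at least $1/2-o(1)$. The corresponding prior gives mass $1-o(1)$ to $\mathscr Q_i(n,k)$, and (6) follows. ∎

## References

[1] Balabdaoui, F. and Kulagina, Y. (2020). Completely monotone distributions: mixing, approximation and estimation of number of species. *Comput. Statist. Data Anal.*, **150**, 107014.

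[2] Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, **95**, 473-480.

[3] Bennewitz, C. (2001). A proof of the local Borg-Marchenko theorem. *Comm. Math. Phys.*, **218**, 131-132.

[4] Carneiro, E. and Littmann, F. (2014). Extremal functions in de Branges and Euclidean spaces. *Adv. Math.*, **260**, 281-349.

[5] Charikar, M., Chaudhuri, S., Motwani, R. and Narasayya, V. (2000). Towards estimation error guarantees for distinct values. *Proc. ACM Symposium on Principles of Database Systems*, 268-279.

[6] Contardi, C., Dolera, E. and Favaro, S. (2025). Gaussian credible intervals in Bayesian nonparametric estimation of the unseen. *Preprint arXiv:2501.16008*.

[7] Daley, T. and Smith, A.D. (2013). Predicting the molecular complexity of sequencing libraries. *Nature Methods*, **10**, 325-327.

[8] Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms*, **13**, 99-124.

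[9] Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: how many words did Shakespeare know? *Biometrika*, **63**, 435-447.

[10] Eriksson, E. (2026). The unseen species problem revisited. *Preprint arXiv:2602.08769*.

[11] Favaro, S. and James, L.F. (2015). A note on nonparametric inference for species variety with Gibbs-type priors. *Electron. J. Stat.*, **9**, 2884-2902.

[12] Favaro, S., Lijoi, A., Mena, R.H. and Prünster, I. (2009). Bayesian nonparametric inference for species variety with a two parameter Poisson-Dirichlet process prior. *J. Roy. Statist. Soc. Ser. B*, **71**, 993-1008.

[13] Favaro, S. and Naulet, Z. (2023). Near-optimal estimation of the unseen under regularly varying tail populations. *Bernoulli*, **29**, 3423-3442.

[14] Flajolet, P. and Odlyzko, A. (1990). Singularity analysis of generating functions. *SIAM J. Discrete Math.*, **3**, 216-240.

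[15] Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.*, **138**, 5674-5685.

[16] Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, **43**, 45-63.

[17] Grozev, G.R. and Rahman, Q.I. (1995). A quadrature formula with zeros of Bessel functions as nodes. *Math. Comp.*, **64**, 715-725.

[18] Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. *Ann. Math. Statist.*, **30**, 521-548.

[19] James, L.F. (2013). Stick-breaking PG(α,ζ)-generalized Gamma processes. *Preprint arXiv:1308.6570*.

[20] James, L.F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.*, **36**, 76-97.

[21] Lijoi, A., Mena, R.H. and Prünster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. *Biometrika*, **94**, 769-786.

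[22] Mao, C.X. and Lindsay, B.G. (2007). Estimating the number of classes. *Ann. Statist.*, **35**, 917-930.

[23] Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA*, **113**, 13283-13288.

[24] Pitman, J. (2003). Poisson-Kingman partitions. In *Science and Statistics: a Festschrift for Terry Speed*, IMS Lecture Notes Monograph Series, **40**, 1-34.

[25] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *Preprint arXiv:1902.05616*.

[26] Schilling, R.L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, Berlin.

[27] Simon, B. (1999). A new approach to inverse spectral theory, I. Fundamental formalism. *Ann. of Math.*, **150**, 1029-1057.

[28] Watson, G.N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, Cambridge.
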